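\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\DeclareMathAlphabet{\mathbf}{OT1}{cmr}{bx}{it}
\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}\newcommand{\vg}{\mathbf g}\newcommand{\vh}{\mathbf h}
\newcommand{\vn}{\mathbf n}\newcommand{\vp}{\mathbf p}\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}\newcommand{\vs}{\mathbf s}\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\R}{\mathbb R}\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Span}{span}\DeclareMathOperator{\dist}{dist}

\title{A memory threshold for the one-pass computation\\ of stable Krylov bases}
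\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sketched Krylov methods for $f(A)\vb$ save memory by discarding old basis vectors. We ask when any such method can generate a well-conditioned Krylov basis with backward error $\delta$, using one matrix-vector product per basis vector. The matrix is real symmetric of size $N$, products carry worst-case errors of relative size $u$, and the number $m$ of steps lies between a constant and a small power of $N$. If $\delta$ is below both $N^{-1/2}$ and $\sqrt u$ by a fixed power, we prove that every method needs $\Omega(Nm\log(1/\delta))$ bits. Hence no sketching or compression scheme saves more than a constant factor over storing the basis. Conversely, if $u\le N^{-1/2}$ and $\delta$ is above $N^{-1/2}$ by a fixed power, then $O(N)$ words and read-only random bits suffice, even for a nearly orthonormal basis. The algorithm reorthogonalizes against randomly sparsified Lanczos vectors. For $\delta$ above $N^{-1/4}$ by a fixed power, it needs no read-only storage and only $O(N)$ additional operations per step.
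\end{abstract}

\section{Introduction}

Polynomial Krylov methods approximate $f(A)\vb$, the action of a function of a large sparse matrix $A\in\R^{N\times N}$, from a basis of $\mathcal K_m(A,\vb)=\Span\{\vb,A\vb,\dots,A^{m-1}\vb\}$. With full orthogonalization this basis is well conditioned and belongs exactly to a nearby matrix, but it occupies $Nm$ words. For symmetric $A$ and in exact arithmetic, the Lanczos recurrence generates it with three vectors. In finite precision, however, the Lanczos vectors lose their independence once Ritz values converge \cite{Paige}. Error bounds based on the spectral interval survive, while superlinear convergence can be severely delayed \cite{Greenbaum,MMS}. Ways of lowering the price of a good basis include
\begin{itemize}
\item selective and partial reorthogonalization \cite{PS,Simon}, randomized Gram--Schmidt \cite{BG}, and sketch-and-select Arnoldi \cite{GSim}, which save arithmetic but need access to old vectors,
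\item storage of the basis in low precision \cite{Aliaga}, or its compression to a smaller subspace \cite{CKS}, and
\item truncated orthogonalization combined with a random sketch of the basis \cite{NT,GS}.
\end{itemize}
G\"uttel and Schweitzer \cite{GS} use the last approach to approximate $f(A)\vb$ with a constant number of long vectors. One pass generates and sketches the basis, and a second pass regenerates it to assemble the result. The bases in their experiments become numerically singular, and they leave open both the stability of such methods and the proper size of the sketch. The available backward error bounds for sketched GMRES depend on the conditioning of the basis or on the size of the computed coefficients \cite{BCM}.

This paper asks whether a better sketch, or a better use of it, could keep the basis well conditioned without additional products with $A$. For symmetric $A$ with $\|A\|\le1$, the answer depends on how the backward error $\delta$ compares with $N^{-1/2}$. As an example, let the products have errors of size $u=1/N$, let $\delta=N^{-a}$, and let $m$ lie between a constant and a small power of $N$, both depending on $a$. Not counting read-only random bits, we show that the required number of bits is
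\[
O(N\log N)\quad\text{if } 0<a<\tfrac12,
\qquad\qquad
\Theta(Nm\log N)\quad\text{if } \tfrac12<a<1 .
\]
The lower bound holds for arbitrary randomized algorithms with arbitrary nonlinear encodings, and it allows basis condition numbers as large as a small power of $1/\delta$.

The classical obstruction to short recurrences is the Faber--Manteuffel theorem \cite{FM}. It concerns exact orthogonality and does not restrict symmetric matrices. The lower bounds in \cite{DEM} count products rather than memory. Closest to our argument are the memory lower bounds for regression and convex optimization in \cite{DKS,SSV,MSSV}, from which we borrow the idea that a short state cannot yield many independent vectors tied to a hidden subspace. The hidden constraints in \cite{DKS,MSSV} have a number proportional to $N$. Here there are only $m\ll N$ of them, so that producing \emph{some} vector orthogonal to the old basis is easy. The difficulty lies in separating a \emph{newly arrived} vector from that basis. A square-root phenomenon related to our upper bound occurs in Raz's protocol for the vector-in-subspace problem \cite{Raz}. We are not aware of an earlier bound of either kind for Krylov bases.

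Section~\ref{sec:lower} defines the model and proves the lower bound. Section~\ref{sec:upper} introduces and analyzes Lanczos with sparsified reorthogonalization. In section~\ref{sec:cons} we combine the two results and return to matrix functions. Section~\ref{sec:concl} discusses what remains open. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ and $c'$ are positive absolute constants whose values may change.

\section{A lower bound for one-pass methods}\label{sec:lower}

Let $A=A^T\in\R^{N\times N}$ with $\|A\|\le1$, and let $\|\vb\|=1$. A \emph{one-pass method with $M$ bits} maintains a state in $\{0,1\}^M$, initially a function of $\vb$. In step $j=1,\dots,m$ it forms a vector $\vv_j$ from its state, receives a vector $\vy_j$ with
\begin{equation}\label{eq:oracle}
\|\vy_j-A\vv_j\|\le u\|\vv_j\|,
\end{equation}
and computes a new state from the old state and $\vy_j$. The last state determines $\vv_{m+1}$. All these maps are arbitrary measurable functions. They may depend on $j$ and on a random seed, which is not counted as memory. The errors in \eqref{eq:oracle} may depend on $A$, $\vb$, the vectors $\vv_1,\dots,\vv_j$, and independent randomness.

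Write $V_j=[\vv_1,\dots,\vv_j]$. We call $V_{m+1}$ a \emph{$(\delta,K)$-basis} if its singular values lie in $[1/K,2]$ and
\begin{equation}\label{eq:basis}
(A+E)V_m=V_{m+1}\underline H_m,\qquad \|E\|\le\delta,\qquad
\big\|\vv_1/\|\vv_1\|-\vb\big\|\le\delta
\end{equation}
for some matrix $E$ and some upper Hessenberg $\underline H_m\in\R^{(m+1)\times m}$. Three features of this model should be noted.
\begin{enumerate}
\item The method need not know $\underline H_m$, and $E$ need not be symmetric. Within a step, time and workspace are unlimited.
\item The first pass of the methods in \cite{GS} is a one-pass method. So is every scheme that orthogonalizes against selected, sketched, or quantized old vectors. The bound $\|V_{m+1}\|\le2$ only fixes a scaling.
\item The vectors multiplied by $A$ are the basis vectors themselves. Auxiliary products are excluded.
\end{enumerate}

In this section $c>0$ is a sufficiently small absolute constant, $0<\varepsilon<1/30$, and
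\begin{equation}\label{eq:regime}
0<\delta^{1-30\varepsilon}\le\min\{\sqrt u,N^{-1/2}\},\qquad
\frac1{c\varepsilon^2}\le m\le\delta^{-\varepsilon/10},\qquad
m\log\frac1\delta\le cN .
\end{equation}
We put
\[
K=\delta^{-\varepsilon},\qquad \theta=K^{10}\delta,\qquad \rho=K^{14}\delta,\qquad \nu=K^{19}\delta .
\]
Thus $K\ge m^{10}$ and $K^{30}\delta\le\min\{\sqrt u,N^{-1/2}\}$. The numbers $m$ and $N/m$ exceed any given constant when $c$ is small enough.

\subsection{A hard problem}

Let $k$ be the even number in $\{m-2,m-1\}$. Let $\vq_1,\dots,\vq_{k+2}$ be a uniformly distributed orthonormal system, and put $Z=[\vq_1,\dots,\vq_k]$. With $J=\mathrm{tridiag}(\frac12,0,\frac12)\in\R^{k\times k}$ we define $\vb=\vq_1$ and
\[
A=ZJZ^T+\theta\big(\vq_k\vq_{k+1}^T+\vq_{k+1}\vq_k^T+\vq_{k+1}\vq_{k+2}^T+\vq_{k+2}\vq_{k+1}^T\big).
\]
Then $\|A\|\le1$. The eigenvalues of $J$ are $\cos(i\pi/(k+1))$ and $k$ is even, so $\|J^{-1}\|\le m$.

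The first $k$ steps exhaust the range of $Z$. The next direction $\vq_{k+1}$ then arrives with the small amplitude $\theta$, together with a rounding error in that range. A method can try to remove this error at once, but it is too small to be measured without knowing $Z$. Alternatively, the method can let the next product amplify the error. It must then subtract an accurate vector from the range of $Z$ in an unpredictable direction. We will show that both options require storing a constant fraction of $Z$.

First we check that every $(\delta,K)$-basis has to follow the vectors $\vq_t$.

\begin{lemma}\label{lem:path}
Let $\vu_1,\vu_2,\dots$ be obtained by orthonormalizing the columns of a $(\delta,K)$-basis. With suitable signs,
\[
\|\vu_t-\vq_t\|\le m^4\delta\quad(t\le k),\qquad
\|\vu_t-\vq_t\|\le m^5\delta/\theta\quad(t=k+1,k+2).
\]
\end{lemma}

\begin{proof}
Write $U_t=[\vu_1,\dots,\vu_t]$. By \eqref{eq:basis}, $\dist(A\vu_t,\Span U_{t+1})\le\delta$. By symmetry, $|\vu_i^TA\vu_t|\le\delta$ for $i<t-1$. Hence, with suitable signs,
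\[
A\vu_t=\beta_{t-1}\vu_{t-1}+\alpha_t\vu_t+\beta_t\vu_{t+1}+\vf_t,\qquad
\|\vf_t\|\le\sqrt m\,\delta,
\]
where $\alpha_t=\vu_t^TA\vu_t$, $\beta_t=\vu_{t+1}^TA\vu_t\ge0$, and vectors with index $0$ vanish. Let $\Pi_t$ project onto $\Span\{\vq_1,\dots,\vq_t\}^\perp$, and put $\vs_t=\Pi_t\vu_t$ and $\omega=m^3\delta$. We prove by induction that $\|\vs_t\|\le\omega$ and $\vq_t^T\vu_t>0$ for $t\le k$. This is clear for $t=1$.

Assume it up to some $t<k$. For $i\le t$, the gap between $\Span U_{i-1}$ and $\Span\{\vq_1,\dots,\vq_{i-1}\}$ is at most $\sqrt{i-1}\,\omega$, so $\|\vu_i-\vq_i\|\le2\sqrt m\,\omega$. The recurrence then gives $\beta_t\vu_{t+1}=\frac12\vq_{t+1}+O(\sqrt m\,\omega)$. Therefore $\vq_{t+1}^T\vu_{t+1}>0$, and $\alpha_i$, $\beta_i-\frac12$, and $\vs_{i+1}$ are $O(\sqrt m\,\omega)$ for $1\le i\le t$. Since $\Pi_{i+1}A\Pi_i=\Pi_{i+1}A$, we obtain
\[
\vs_{i+1}=\Pi_{i+1}(2A\vs_i-\vs_{i-1}+\vr_i),\qquad
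\|\vr_i\|\le2\sqrt m\,\delta+Cm\omega^2\le3\sqrt m\,\delta .
\]
With the Chebyshev polynomials $\mathsf U_j$ of the second kind, this means that
\[
\vs_{t+1}=\Pi_{t+1}\Big(\mathsf U_t(A)\vs_1+\sum_{i\le t}\mathsf U_{t-i}(A)\vr_i\Big).
\]
As $\|\mathsf U_j(A)\|\le j+1$, we get $\|\vs_{t+1}\|\le m\delta+3m^{5/2}\delta\le\omega$. This proves the first claim.

Put $\omega'=m^{9/2}\delta$, so that $\|U_k-Z\|\le\omega'$. The vector $\theta\vq_{k+1}=A\vq_k-\frac12\vq_{k-1}$ is within $C\omega'$ of $\Span U_{k+1}$, and $\|U_k^T\vq_{k+1}\|\le\omega'$. Thus $\|\vu_{k+1}-\vq_{k+1}\|\le C\omega'/\theta$ for a suitable sign. From $\|Z^T\vu_{k+1}\|\le\omega'$ and $\|A(I-ZZ^T)\|\le2\theta$ we get $\|A(\vu_{k+1}-\vq_{k+1})\|\le C\omega'$. Hence $\theta\vq_{k+2}=A\vq_{k+1}-\theta\vq_k$ is within $C\omega'$ of $\Span U_{k+2}$. Together with $\|U_{k+1}^T\vq_{k+2}\|\le C\omega'/\theta$, this gives $\|\vu_{k+2}-\vq_{k+2}\|\le C\omega'/\theta$.
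\end{proof}

Next we specify the errors. Let $\vh$ be uniform in $[-\nu/m,\nu/m]^k$ and independent of the $\vq_t$, and set
\[
\vp=\sqrt{1-\|\vh\|^2}\,\vq_{k+1}+Z\vh,\qquad Q=[Z,\vp,\vq_{k+2}] .
\]
Scalars are rounded to the grid $\delta^3\mathbb Z$. The \emph{ideal answers} are the following.
\begin{itemize}
\item For $j<k$, $\vy_j=ZJZ^T\vv_j$.
\item $\vy_k=\vy^0+a\vp$. Here $\vy^0$ is the point nearest to $ZJZ^T\vv_k$ in a fixed $\delta^2$-net of the ball of radius $2$, and $a$ is $\theta\vq_k^T\vv_k$ rounded. Both are zero if $\|\vv_k\|>2$.
\item $\vy_{k+1}=Z\vx+a_1\vp+a_2\vq_{k+2}$, where $(\vx,a_1,a_2)$ are the rounded coordinates of $A\vv_{k+1}$ with respect to $Q$.
\end{itemize}
We return the ideal answer whenever there is one and it satisfies \eqref{eq:oracle}, and the exact product otherwise.

Suppose that the method produces a $(\delta,K)$-basis. Then $\vv_t\in\Span U_t$, $\|\vv_t\|\le2$, and $|\vu_t^T\vv_t|\ge1/K$. By Lemma~\ref{lem:path}, every ideal answer has an error of at most
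\[
Cm^5\theta\delta+C\theta\nu\le K^{30}\delta^2\le u/K .
\]
So only ideal answers were given in the first $k+1$ steps. The lemma also shows that $\vv:=\vv_{k+1}$ and $\vv':=\vv_{k+2}$ satisfy
\begin{equation}\label{eq:event}
\begin{gathered}
\|\vv\|\le2,\qquad \|\vv-ZZ^T\vv-c_0\vp\|\le K^{-8},\qquad |c_0|\ge1/(3K),\\
\|\vv'-Q\vc\|\le K^{-8},\qquad \|\vc\|\le3,\qquad |c_2|\ge1/(3K)
\end{gathered}
\end{equation}
for some real $c_0$ and some grid vector $\vc=(\vxi,c_1,c_2)\in\R^k\times\R\times\R$. Let $\cE$ denote the event that \eqref{eq:event} holds. It remains to bound $\Prob(\cE)$ when all answers are ideal.

\subsection{What a fixed state can achieve}

Fix the seed. Let $\sigma$ consist of the state from which $\vv_k$ is formed, together with $\vy^0$ and $a$. Under ideal answers $\sigma$ is a function of $Z$, and it takes at most $2^M\delta^{-4N}$ values.

For any \emph{fixed} $\sigma$ and any $Z$, we can draw $\vq_{k+1},\vq_{k+2},\vh$ and carry out steps $k$ and $k+1$. In this experiment $\vv$ is a fixed function of $\vp$, and $\vv'$ is a fixed function of $\vp$ and $\vy_{k+1}$. Let $d=\lfloor\varepsilon k/100\rfloor$. We call $Z$
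\begin{itemize}
\item \emph{narrow} for $\sigma$ if $\Prob(\cE,\ \dist(Z^T\vv,\cM)\le\rho\mid Z)\ge\frac18$ for some $d$-dimensional subspace $\cM\subset\R^k$, and
\item \emph{wide} for $\sigma$ if $\Prob(\cE,\ \dist(Z^T\vv,\cM)>\rho\mid Z)\ge\frac18$ for every such $\cM$.
\end{itemize}
If $Z$ is neither, then $\Prob(\cE\mid Z)\le\frac14$. We bound the probabilities of both cases by repeating the experiment independently with the same $Z$.

\begin{lemma}\label{lem:narrow}
For each fixed $\sigma$, the probability that $Z$ is narrow is at most $K^{-kN/4}$.
\end{lemma}

\begin{proof}
Given $Z$, we compare the law of $\vp$ with the uniform law on the unit sphere. The two laws agree conditionally on $Z^T\vp$. Under the uniform law, $Z^T\vp$ has the density
\[
\frac{\Gamma(N/2)}{\pi^{k/2}\,\Gamma((N-k)/2)}\,(1-\|\vh\|^2)^{(N-k-2)/2}
\]
at $\vh$. This is at least $\frac12(N/20)^{k/2}$ for $\|\vh\|\le\nu\le N^{-1/2}$. Hence the law of $\vp$ is at most
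\[
L=\big(K/(\nu\sqrt N)\big)^k
\]
times the uniform law. This is the step that needs the threshold $N^{-1/2}$.

Let $Z$ be narrow. Replace $\cM$ by a member of a $\rho/2$-net of the $d$-dimensional subspaces. Approximate the image under $Z$ of an orthonormal basis of this member, to within $K^{-8}$, by a matrix $W\in\R^{N\times d}$ from a fixed net. The usual volume bounds give at most $\delta^{-2kd}K^{10Nd}\le K^{kN/20}$ pairs $(\cM,W)$. Let $Z'\in\R^{N\times(k-d)}$ be the image under $Z$ of an orthonormal basis of $\cM^\perp$. By \eqref{eq:event}, the event in the definition of narrowness implies
\begin{equation}\label{eq:narrow}
\dist(\vv-c_0\vp,\Span W)\le K^{-7}\ \text{ for some } |c_0|\ge\frac1{3K},
\qquad \|Z'^T\vv\|\le2\rho .
\end{equation}
For a fixed pair $(\cM,W)$, let $\varphi(Z)$ be the probability of \eqref{eq:narrow} when $\vp$ is uniform on the sphere. We have shown that a narrow $Z$ satisfies $\varphi(Z)\ge1/(8L)$ for some pair.

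Let $n=\lfloor N/4\rfloor$. The moment $\mathbb E\,\varphi(Z)^n$ is the probability that \eqref{eq:narrow} holds for each of $n$ uniform vectors $\vp^{(l)}$, independent of each other and of $Z$. The corresponding $\vv^{(l)}$ are independent of $Z$ as well. Realize $Z'$ as the polar factor of a matrix $Y$ with independent $\mathcal N(0,1/N)$ entries. The event $\|Y\|\le2$ is independent of $Z'$ and has probability at least $\frac12$. At the cost of a factor $2$, we may therefore replace the last condition in \eqref{eq:narrow} by $\|Y^T\vv\|\le4\rho$.

Condition on $\vp^{(i)}$ and $Y^T\vv^{(i)}$ for $i<l$. The span of $W$ and these $\vv^{(i)}$ has dimension at most $N/3$. Except with probability $e^{-c'N}$, the vector $\vp^{(l)}$ is at distance at least $\frac12$ from it. The first condition in \eqref{eq:narrow} then places $\vv^{(l)}$ at distance at least $1/(7K)$. In that case the entries of $Y^T\vv^{(l)}$ are conditionally independent Gaussians with standard deviation at least $1/(7K\sqrt N)$. They all lie in $[-4\rho,4\rho]$ with probability at most
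\[
\psi=(K^2\rho\sqrt N)^{k-d}.
\]
By \eqref{eq:regime}, $\psi\ge\delta^m\ge e^{-c'N}$. Thus $\mathbb E\,\varphi(Z)^n\le2(2\psi)^n$. Moreover,
\[
L\psi\le(K^3\rho/\nu)^k\,\delta^{-d}\le K^{-2k+k/100}.
\]
Markov's inequality gives $\Prob(\varphi(Z)\ge1/(8L))\le2(16L\psi)^n\le K^{-kN/3}$. Summing over the pairs $(\cM,W)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:wide}
Let $n=\lfloor d/3\rfloor$. For each fixed $\sigma$, the probability that $Z$ is wide is at most $K^{-nN/5}$.
\end{lemma}

\begin{proof}
Run the experiment $n$ times, independently given $Z$, and mark run $l$ by a superscript. If the earlier runs satisfy \eqref{eq:event}, let $\cM_l$ be the span of $\vh^{(i)},\vx^{(i)},\vxi^{(i)}$ for $i<l$. Its dimension is at most $d$. On $\cE$ we have $|a_2|\le3\theta$ and $\|\vx-JZ^T\vv\|\le3\theta$. Therefore $\dist(Z^T\vv^{(l)},J^{-1}\cM_l)>\rho$ implies
\begin{equation}\label{eq:novel}
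\dist(\vx^{(l)},\cM_l)\ge\rho/m-3\theta\ge K^3\theta .
\end{equation}
If $Z$ is wide, all runs satisfy \eqref{eq:event} and \eqref{eq:novel} with conditional probability at least $8^{-n}$.

We now bound the unconditional probability of this outcome. Condition on all $\vh^{(l)}$. Fix the values of all grid vectors $(\vx,a_1,a_2)^{(l)}$ and $\vc^{(l)}$, subject to \eqref{eq:novel} and the bounds above. There are at most $\delta^{-9mn}$ choices. With these values prescribed, the vectors $\vp^{(l)}$, $\vy^{(l)}:=\vy_{k+1}^{(l)}$, and $\vw^{(l)}:=Q^{(l)}\vc^{(l)}$ are fixed linear combinations of random vectors whose joint law is orthogonally invariant. Consider the list consisting of
\[
Z\vs\ \ (\vs\text{ in a basis of }\cM_l),\qquad
\vq_{k+1}^{(i)},\ \vq_{k+2}^{(i)}\ \ (i<l),\qquad \vp^{(l)},\qquad \vy^{(l)},
\]
and let $\cL_l$ be its span, of dimension at most $m$. This list determines $\vv'^{(l)}$, all earlier lists, and all earlier $\vw^{(i)}$.

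Call run $l$ \emph{degenerate} if $\vq_{k+1}^{(l)}$ or $\vq_{k+2}^{(l)}$ is within $1/K$ of the span of its predecessors in the sequence $\vq_{k+1}^{(1)},\vq_{k+2}^{(1)},\vq_{k+1}^{(2)},\dots$. We claim that a nondegenerate run satisfies
\begin{equation}\label{eq:far}
\dist(\vw^{(l)},\cL_l)\ge K^{-4}.
\end{equation}
Otherwise, dropping the superscript, there are scalars $s,t$ such that
\[
Z(\vxi-t\vx)+(c_1-ta_1-s)\vp+(c_2-ta_2)\vq_{k+2}
\]
is within $K^{-4}$ of the span of $Z\cM_l$ and the earlier $\vq_{k+1}^{(i)},\vq_{k+2}^{(i)}$. Project onto the orthogonal complement of $Z$ and these earlier vectors. By nondegeneracy, the projection of $[\vp,\vq_{k+2}]$ has smallest singular value at least $K^{-2}/2$. Hence the last two coefficients are at most $2K^{-2}$ in modulus. As $|c_2|\ge1/(3K)$ and $|a_2|\le3\theta$, it follows that $|t|\ge1/(12K\theta)$. On the other hand, applying $Z^T$ gives $|t|\dist(\vx,\cM_l)\le5$. This contradicts \eqref{eq:novel} and proves the claim.

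A uniform unit vector in $\R^D$ lies within distance $t$ of a fixed subspace of codimension $D'$ with probability at most $2^Dt^{D'}$. We use this twice. First, given $Z$ and the earlier runs, run $l$ is degenerate with probability at most $2^{N+1}K^{-(N-2m)}\le K^{-N/2}$. Second, given the $l$th list and $\dist(\vw^{(l)},\cL_l)$, the component of $\vw^{(l)}$ in $\cL_l^\perp$ has a uniform direction, by orthogonal invariance. So \eqref{eq:far} and $\|\vv'^{(l)}-\vw^{(l)}\|\le K^{-8}$ hold together with conditional probability at most $2^NK^{-4(N-m-1)}\le K^{-N}$.

If all runs satisfy \eqref{eq:event}, one of these two events occurs in at least $n/2$ runs. Applying the conditional bounds to each kind of event separately, we find that this has probability at most $2^{n+1}K^{-nN/4}$. Altogether,
\[
\Prob(Z\text{ is wide})\le8^n\,\delta^{-9mn}\,2^{n+1}K^{-nN/4}\le K^{-nN/5}
\]
by the last condition in \eqref{eq:regime}.
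\end{proof}

The two lemmas give our first main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<1/30$ and assume \eqref{eq:regime}. Suppose that a one-pass method with $M$ bits produces a $(\delta,\delta^{-\varepsilon})$-basis with probability at least $\frac12$ for every symmetric $A$ with $\|A\|\le1$, every unit vector $\vb$, and all errors allowed by \eqref{eq:oracle}. Then
\[
M\ge c\,\varepsilon^2\,Nm\log(1/\delta).
\]
\end{theorem}

\begin{proof}
For some seed, the method succeeds on the random problem above with probability at least $\frac12$, so $\Prob(\cE)\ge\frac12$. Then $Z$ is narrow or wide for its own $\sigma$ with probability at least $\frac14$. A union bound over $\sigma$ and Lemmas~\ref{lem:narrow} and~\ref{lem:wide} give
\[
\tfrac14\le2^M\delta^{-4N}\cdot2K^{-nN/5},\qquad n=\lfloor d/3\rfloor\ge\varepsilon m/1000 .
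\]
Hence $M\ge(\varepsilon^2m/5000-4)N\log_2(1/\delta)-3$. The claim follows from $\varepsilon^2m\ge1/c$.
\end{proof}

In the regime \eqref{eq:regime}, the ill-conditioning of truncated bases therefore cannot be cured by a better recurrence or selection rule. With less memory than Theorem~\ref{thm:lower} demands, every one-pass method loses either conditioning or backward accuracy on some symmetric matrix. The theorem does not assert that approximations to $f(A)\vb$ extracted from an ill-conditioned basis must be poor, and the experiments in \cite{GS} show that they often are not.

\section{Sparsified reorthogonalization}\label{sec:upper}

We now show that the situation changes above $N^{-1/2}$. Let $N\ge2$ and $0<\delta\le1$. With a sufficiently large absolute constant $C_0$, put
\[
\ell=C_0\,m\log N,\qquad \tau=\ell^2/\sqrt N,\qquad \gamma=\ell^5\tau,\qquad \eta=\delta/8 .
\]
A \emph{sparse copy} of a vector $\vv$ is drawn by the rule of Arora, Hazan, and Kale \cite{AHK}. Entries of modulus at least $\tau$ are kept. Every other entry $v$ is independently replaced by $\tau\,\mathrm{sign}(v)$ with probability $|v|/\tau$, and by zero otherwise. The expected number of nonzeros is at most $\|\vv\|_1/\tau\le\|\vv\|N/\ell^2$. The error $\vxi$ of the copy has independent centered entries, each confined to an interval of length $\tau$. Hence $\|\vxi\|\le\ell^2$, and Hoeffding's inequality gives
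\begin{equation}\label{eq:hoeffding}
\Prob\big(|\vx^T\vxi|>\tau\sqrt t\,\|\vx\|\big)\le2e^{-2t}\qquad\text{for fixed }\vx .
\end{equation}

\subsection{Algorithm and computational complexity}

Algorithm~\ref{alg} replaces the projector $I-V_jV_j^T$ of full reorthogonalization by $I-X_jY_j^T$. The columns of $X_j$ and $Y_j$ are independent sparse copies of $\vv_1,\dots,\vv_j$, and each copy is used in one step only. Sparse copies are poor approximations in norm, but they multiply only the very small vector $\vg_j$.

The main danger is that a tight cluster of many eigenvalues amplifies the sampling errors until later basis vectors are correlated with them. We prevent this by a small random perturbation of the problem, in one of two ways.
\begin{itemize}
\item[(D)] $B=A+\eta D$, where $D$ is diagonal with independent entries uniform in $[-1,1]$. The vector $\vv_1$ is $\vb+\eta\vh$ normalized, where $\vh\sim\mathcal N(0,I/N)$, and $\vn_j=0$.
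\item[(G)] $B=A+\eta G$, where $G$ is symmetric with independent centered Gaussian entries on and above the diagonal, of variances $2/N$ and $1/N$, respectively. Here $\vv_1=\vb$, and the $\vn_j\sim\mathcal N(0,N^{-4}I)$ are independent.
\end{itemize}

\begin{algorithm}[t]
\caption{Lanczos with sparsified reorthogonalization}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A=A^T$, unit vector $\vb$, integer $m$, tolerance $\delta$
\Statex \textbf{Output:} $\vv_1,\dots,\vv_{m+1}$, one at a time, and the coefficients $\alpha_j,\beta_j$
\State Choose $B$ and $\vv_1$ by (D) or (G), and set $\vv_0=0$, $\beta_0=0$
\For{$j=1,\dots,m$}
\State Append an independent sparse copy of $\vv_j$ to each of $X_j,\dots,X_m,Y_j,\dots,Y_m$
\State $\alpha_j\leftarrow\vv_j^TB\vv_j$, \quad $\vw_j\leftarrow B\vv_j-\alpha_j\vv_j-\beta_{j-1}\vv_{j-1}$, \quad discard $\vv_{j-1}$
\State $\vg_j\leftarrow Y_j^T\vw_j$, \quad $\vz_j\leftarrow\vw_j-X_j\vg_j+\vn_j$
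\State $\beta_j\leftarrow\|\vz_j\|$, \quad $\vv_{j+1}\leftarrow\vz_j/\beta_j$
\EndFor
\end{algorithmic}
\end{algorithm}

The expected number of nonzeros in all copies together is at most $2m(m+1)N/\ell^2\le N/100$. We abort if the actual number exceeds $N$, which has probability at most $1/100$. The algorithm thus stores $O(N)$ words of $O(\log N)$ bits and performs exactly $m$ products with $A$. For each entry of $\vv_j$, the copies in which it survives can be found by drawing geometric waiting times. Variant (D) therefore needs $O(N)$ further operations per step. Variant (G) reads $G$ from the seed and needs $O(N^2)$ operations per step. Its purpose is to show that the exponent $\frac12$ in Theorem~\ref{thm:lower} is sharp.

We assume $u\le N^{-1/2}$, and we may then take $u=N^{-1/2}$ in the analysis. We allow rounding errors of norm $O(u)$ in $\vv_1$, $\alpha_j$, and $\vw_j$, errors of norm $O(u)(\|\vw_j\|+\|X_j\vg_j\|)$ in $\vz_j$ and $O(u)\|\vw_j\|$ in $\vg_j$, and relative errors $O(u)$ in the normalization. Words of $O(\log N)$ bits suffice for this. In variant (G) we compute exactly within a step and round only what is stored. No error depends on a copy that has not been used yet, so we may regard $X_j$ and $Y_j$ as drawn in step $j$.

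\subsection{Error analysis}

We assume from now on that $\delta\ge\ell^{20}N^{-1/2}$, and in variant (D) that $\delta\ge\ell^{20}N^{-1/4}$. We say that a statement holds \emph{almost always} if it fails with probability $O(1/N)$. Almost always $\|G\|\le3$, so that $\|B\|\le\frac{11}8$ in both variants. Write $X_j=V_j+\Xi_j$. We use two properties:
\begin{align*}
(\mathrm H_j)&\quad \|V_i^T\vv_{i+1}\|\le\ell\tau,\quad \|\vg_i\|\le\ell^2\tau,\quad 0<\beta_i\le2\qquad\text{for all } i<j;\\
(\mathrm U_j)&\quad \|\vw_j\|\ge2\gamma,\quad\text{and}\quad |\vxi^T\vv_j|\le\ell^{-2}\ \text{ for all columns $\vxi$ of }\Xi_1,\dots,\Xi_{j-1}.
\end{align*}
Property $(\mathrm H_j)$ implies $\|V_j^TV_j-I\|\le\ell^2\tau$. Since $\|X_i\|\le2+\ell^2\sqrt m$, it also gives, for $i<j$,
\begin{equation}\label{eq:rec}
\begin{gathered}
B\vv_i=\beta_{i-1}\vv_{i-1}+\alpha_i\vv_i+\beta_i\vv_{i+1}+\vf_i,\\
\vf_i=X_i\vg_i+O(u),\qquad \|\vf_i\|\le\gamma/(2\sqrt m).
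\end{gathered}
\end{equation}

\begin{lemma}\label{lem:step}
Almost always, $(\mathrm H_j)$ and $(\mathrm U_j)$ imply $(\mathrm H_{j+1})$ for all $j\le m$.
\end{lemma}

\begin{proof}
By \eqref{eq:hoeffding} with $t=4\log N$, almost always
\[
\|(Y_j-V_j)^T\vw_j\|\le\sqrt\ell\,\tau\|\vw_j\|\quad\text{and}\quad\|V_j^T\Xi_j\|\le\ell\tau\qquad\text{for all } j .
\]
For $i<j$, the two hypotheses give
\[
|\vf_i^T\vv_j|\le\|\vg_i\|\big(\|V_i^T\vv_j\|+\|\Xi_i^T\vv_j\|\big)+O(u)\le2\sqrt m\,\tau .
\]
Evaluate $\vv_i^TB\vv_j=(B\vv_i)^T\vv_j$ by \eqref{eq:rec} and insert the result into $\vv_i^T\vw_j$. The only terms of order one occur for $i=j-1$, and they cancel. The entry $\vv_j^T\vw_j$ is $O(\ell\tau)$ by the choice of $\alpha_j$. We obtain $\|V_j^T\vw_j\|\le C\ell\tau$, and hence $\|\vg_j\|\le\ell^2\tau$ and $\|X_j\vg_j\|\le\gamma/2$. It follows that $\beta_j\ge\|\vw_j\|/2\ge\gamma$. Almost always $\|\vn_j\|\le2N^{-3/2}$, which is at most $u\|\vw_j\|$. Thus
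\[
\beta_jV_j^T\vv_{j+1}=(V_j^T\vw_j-\vg_j)+(I-V_j^TX_j)\vg_j+O(u)\|\vw_j\| .
\]
As $\|I-V_j^TX_j\|\le2\ell^2\tau$, division by $\beta_j$ yields
\[
\|V_j^T\vv_{j+1}\|\le4\sqrt\ell\,\tau+2\ell^4\tau^2/\gamma\le\ell\tau .
\]
Finally, $\beta_j=\vv_{j+1}^TB\vv_j+O(\gamma)\le2$.
\end{proof}

It remains to establish $(\mathrm U_j)$. For variant (D) we use Wegner's estimate \cite{Wegner}: for any symmetric $A$ and any interval $I$, the expected number of eigenvalues of $A+\eta D$ in $I$ is at most $\pi N|I|/(2\eta)$.

\begin{lemma}\label{lem:D}
In variant {\rm(D)}, almost always $(\mathrm H_j)$ implies $(\mathrm U_j)$ for all $j\le m$.
\end{lemma}

\begin{proof}
Let $\vartheta=\ell^{-10}$ and $\Delta=\eta\ell^{-11}$. The assumption on $\delta$ gives $\gamma/\Delta\le\eta\ell^{-21}$. Let $(\lambda,\vx)$ run through an orthonormal system of eigenpairs of $B$, and let $P_I$ be the spectral projector for an interval $I$. The following statements hold almost always.
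\begin{itemize}
\item[(a)] Every interval of length $2\Delta$ contains at most $\vartheta N/m$ eigenvalues.
\item[(b)] All but $3\vartheta N$ eigenvectors satisfy $|\vx^T\vv_1|\ge\vartheta\eta/\sqrt N$.
\item[(c)] For each column $\vxi$ of each $\Xi_i$, the projections of $\vxi$ onto each eigenvector and onto each space $\mathcal K_m(B,P_I\vv_1)$ have norm at most $\sqrt\ell\,\tau$.
\end{itemize}
For (a), a fixed interval of length $4\Delta$ contains at most $\vartheta N/(2m)$ eigenvalues on average. Changing one entry of $D$ changes the count by at most one. The bounded differences inequality and a union bound over $O(1/\Delta)$ such intervals give (a). For (b), the numbers $\vx^T(\vb+\eta\vh)$ are independent Gaussians given $B$, and each has modulus below $2\vartheta\eta/\sqrt N$ with probability at most $1.6\vartheta$. So almost always at most $2\vartheta N$ of them do, and $\|\vb+\eta\vh\|\le\frac54$. The rounding error in $\vv_1$ changes at most $\vartheta N$ coordinates by more than $\vartheta\eta/(2\sqrt N)$. Statement (c) follows from \eqref{eq:hoeffding} with $t=4\log N$, because there are at most $N^2$ projectors $P_I$.

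Assume $(\mathrm H_j)$, and let $T_j$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_1,\dots,\beta_{j-1}$. Then
\[
BV_j=V_jT_j+F+\vw_j\ve_j^T,\qquad\|F\|_F\le\gamma .
\]
By (a), all but $\vartheta N$ eigenvalues are at distance at least $\Delta$ from the spectrum of $T_j$. For these eigenvalues define the row vectors
\[
r(\lambda)=\vx^TF(\lambda I-T_j)^{-1},\qquad
a(\lambda)=\vx^TV_j-r(\lambda)=(\vx^T\vw_j)\,\ve_j^T(\lambda I-T_j)^{-1}.
\]
We have $\sum\|r(\lambda)\|^2\le(\gamma/\Delta)^2$. Summing the squares of $\vx^T\vv_1=a_1(\lambda)+r_1(\lambda)$ and using (b) gives $\vartheta\eta/2\le(\|\vw_j\|+\gamma)/\Delta$. Hence $\|\vw_j\|\ge2\gamma$.

The first $j-1$ entries of $a(\lambda)(\lambda I-T_j)$ vanish. Therefore $a_j(\lambda)=p(\lambda)a_1(\lambda)$ with a single real polynomial $p$ of degree $j-1$. By the bounds on the sums of squares, at most $\vartheta N$ eigenvalues have $|r_1|>\vartheta\eta/(2\sqrt N)$, and at most $\vartheta N$ have $|a_j|>2/\sqrt{\vartheta N}$. Together with (b), this shows that all but $6\vartheta N$ eigenvalues of $B$ belong to
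\[
\big\{\lambda\in\R:\ \dist(\lambda,\Lambda(T_j))\ge\Delta,\ \ |p(\lambda)|\le4\ell^{15}/\eta\big\}.
\]
This set is a union of at most $2m$ disjoint intervals. Let $P$ be its spectral projector. On it, $\vx^T\vv_j-p(\lambda)\vx^T\vv_1=r_j(\lambda)-p(\lambda)r_1(\lambda)$, so
\[
\|P\vv_j-p(B)P\vv_1\|\le(1+4\ell^{15}/\eta)\gamma/\Delta\le5\ell^{-6}.
\]
The vector $p(B)P\vv_1$ has norm at most $2$ and is an orthogonal sum of at most $2m$ vectors from spaces $\mathcal K_m(B,P_I\vv_1)$. Split $\vv_j$ into $(I-P)\vv_j$, the difference just estimated, and $p(B)P\vv_1$. Then (c) and $\|\vxi\|\le\ell^2$ give
\[
|\vxi^T\vv_j|\le2\sqrt{6\vartheta N\ell}\,\tau+5\ell^{-4}+2\sqrt{2m\ell}\,\tau
\le5\ell^{-5/2}+5\ell^{-4}+3\ell\tau\le\ell^{-2}.
\]
\end{proof}

In variant (G), each product with $G$ supplies fresh Gaussian noise which hides the sampling errors from all later steps.

\begin{lemma}\label{lem:G}
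In variant {\rm(G)}, almost always $(\mathrm H_j)$ implies $(\mathrm U_j)$ for all $j\le m$.
\end{lemma}

\begin{proof}
Let $\vartheta=\ell^{-10}$, so that $\gamma\le\vartheta\eta$. Let $\mathcal F_i$ comprise everything generated in the steps before $i$, together with $\vy_i$, $X_i$, and $Y_i$. Of $G$ it includes only $G\vv_1,\dots,G\vv_{i-1}$. Let $\Pi_i$ project onto $(\Span V_i)^\perp$, and let $r_i=\|\Pi_{i-1}\vv_i\|$. By orthogonal invariance, $G\vv_i$ is Gaussian given $\mathcal F_i$. Its component $\Pi_iG\vv_i$ has mean $\Pi_iG(I-\Pi_{i-1})\vv_i$ and covariance $(r_i^2/N)\Pi_i$. Under $(\mathrm H_i)$ and $\|G\|\le3$, both this mean and $r_i-1$ are $O(\ell\tau)$. By Gaussian concentration, almost always $(\mathrm H_i)$ implies
\[
\|\Pi_iG\vv_i\|\le1+2\vartheta,\qquad \|\vw_i\|\ge\|\Pi_i\vw_i\|\ge\eta/2\ge2\gamma .
\]
This proves the first part of $(\mathrm U_j)$.

Given $\mathcal F_i$, the vector $\vz_i$ is affine in $G\vv_i$ and $\vn_i$. It thus has a Gaussian density $\pi_i$, with covariance at least $N^{-4}I$. In unit directions orthogonal to $V_i$ and $X_i$ its variance is at least $\eta^2r_i^2/N$, so at least $N-2m$ eigenvalues of the covariance have this lower bound. The quadratic form in the exponent of $\pi_i(\vz_i)$ is $\chi^2_N$-distributed, and almost always it is at least $(1-\vartheta)N$. Under $(\mathrm H_i)$ we then have
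\[
\pi_i(\vz_i)\le(2\pi)^{-N/2}(N/\eta^2)^{(N-2m)/2}N^{4m}e^{-(1-C\vartheta)N/2}.
\]
Let $\phi_i$ be the Gaussian density with mean $\vy_i$ and covariance $(\eta^2/N)\Pi_i+(I-\Pi_i)$. Under $(\mathrm H_{i+1})$ and the estimates above,
\[
\|\Pi_i(\vz_i-\vy_i)\|\le\eta\|\Pi_iG\vv_i\|+\gamma\le(1+3\vartheta)\eta,\qquad \|\vz_i-\vy_i\|\le C,
\]
and so $\phi_i(\vz_i)\ge(2\pi)^{-N/2}(N/\eta^2)^{(N-i)/2}e^{-(1+C\vartheta)N/2}$. Hence, almost always, $(\mathrm H_j)$ implies
\begin{equation}\label{eq:lr}
\prod_{i<j}\frac{\pi_i(\vz_i)}{\phi_i(\vz_i)}\le e^{Cm\vartheta N}\le e^{N/\ell^9}.
\end{equation}

Now change the measure by the reciprocal of this product, so that each $\vz_i$ with $i<j$ has conditional density $\phi_i$. Under the new measure the basis vectors evolve without reference to the sparse copies. Thus \eqref{eq:hoeffding} applies conditionally on $V_j$, and a given column $\vxi$ violates $(\mathrm U_j)$ with probability at most $2e^{-N/\ell^8}$. Under the original measure, such a violation occurs together with \eqref{eq:lr} with probability at most $2\exp(N/\ell^9-N/\ell^8)$. A union bound over the at most $m^3$ pairs $(\vxi,j)$ finishes the proof.
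\end{proof}

Let $\underline T_m$ be the $(m+1)\times m$ tridiagonal matrix of the coefficients $\alpha_j,\beta_j$. Our second main result follows.

\begin{theorem}\label{thm:upper}
Let $A=A^T$, $\|A\|\le1$, $\|\vb\|=1$, $u\le N^{-1/2}$, and $\ell=C_0m\log N$. Suppose that $\ell^{20}N^{-1/4}\le\delta\le1$ in variant {\rm(D)}, or $\ell^{20}N^{-1/2}\le\delta\le1$ in variant {\rm(G)}. With probability at least $0.9$, Algorithm~{\rm\ref{alg}} produces a $(\delta,2)$-basis with
\[
\|V_{m+1}^TV_{m+1}-I\|\le\delta,\qquad \|AV_m-V_{m+1}\underline T_m\|\le\delta/2 .
\]
It is a one-pass method with $O(N\log N)$ bits. In variant {\rm(D)} this count includes all stored random data, and there are $O(Nm)$ operations besides the $m$ products with $A$.
\end{theorem}

\begin{proof}
Property $(\mathrm H_1)$ is vacuous. By Lemmas~\ref{lem:step}--\ref{lem:G} and induction, $(\mathrm H_{m+1})$ holds almost always. Then $\|V_{m+1}^TV_{m+1}-I\|\le\ell^2\tau\le\delta/100$. By \eqref{eq:rec}, the residual $R=AV_m-V_{m+1}\underline T_m$ has norm at most $3\eta\|V_m\|+\gamma\le\delta/2$. Almost always $\|\vv_1-\vb\|\le4\eta+O(u)$. Thus \eqref{eq:basis} holds with $E=-RV_m^\dagger$. The total failure probability, including an abort, is $1/100+O(1/N)$, and $N\ge\ell^{40}$ is large.
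\end{proof}

\section{The threshold and matrix functions}\label{sec:cons}

Theorems~\ref{thm:lower} and~\ref{thm:upper} locate the transition announced in the introduction.

\begin{corollary}\label{cor:threshold}
Fix $a\in(0,1)$ with $a\ne\frac12$, and let $\delta=N^{-a}$ and $u=1/N$. There is $c_a>0$ such that the following holds for $1/c_a\le m\le N^{c_a}$. The least number of bits with which a one-pass method produces a $(\delta,2)$-basis with probability at least $\frac12$, for all admissible $A$, $\vb$, and errors, is $O(N\log N)$ if $a<\frac12$ and $\Theta(Nm\log N)$ if $a>\frac12$. The constants depend only on $a$.
\end{corollary}

\begin{proof}
For $a<\frac12$ use variant (G). For $a>\frac12$ apply Theorem~\ref{thm:lower} with $a(1-30\varepsilon)=\frac12$. For the matching upper bound, orthogonalize each $\vy_j$ against all stored vectors, normalize, and store the result to accuracy $N^{-3}$. If the orthogonalized vector vanishes, take any unit vector orthogonal to the stored ones. The backward error is $O(\sqrt m\,u)$, which is at most $\delta$ for small $c_a$.
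\end{proof}

Above the threshold, the two-pass strategy of \cite{GS} can be made backward stable. Store the sparse vectors $X_j\vg_j$, which have at most $N$ nonzeros in total. If products with $A$ are reproducible, then $m-1$ further products regenerate $V_m$ and accumulate
\[
\widehat\vf_m=V_mf(T_m)\ve_1
\]
within the same memory. This approximant retains the superlinear convergence caused by outlying eigenvalues. We illustrate this for Stieltjes functions $f(z)=\int_0^\infty(t+z)^{-1}\,\mathrm d\mu(t)$ with $\mu\ge0$.

\begin{corollary}\label{cor:f}
Suppose that the conclusion of Theorem~{\rm\ref{thm:upper}} holds and that $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge C_1\delta$, where $C_1$ is a sufficiently large absolute constant. Let $f$ be a Stieltjes function. Then, for $0\le r<m$ and $\kappa_r=3\lambda_{r+1}/\lambda_N$,
\[
\|f(A)\vb-\widehat\vf_m\|\le f(\lambda_N/2)\left[2\left(\frac{\sqrt{\kappa_r}-1}{\sqrt{\kappa_r}+1}\right)^{m-r}+\frac{C\delta}{\lambda_N}\right].
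\]
\end{corollary}

\begin{proof}
Let $U_{m+1}=[\vu_1,\dots,\vu_{m+1}]$ be the polar factor of $V_{m+1}$, so that $\|U_{m+1}-V_{m+1}\|\le\delta$. The residual $R=AU_m-U_{m+1}\underline T_m$ has norm $O(\delta)$, and $U_m^TR$ is symmetric. The symmetric matrix
\[
\widetilde A=A-RU_m^T-U_mR^T+U_m(U_m^TR)U_m^T
\]
satisfies $\widetilde AU_m=U_{m+1}\underline T_m$ and $\|\widetilde A-A\|\le C\delta\le\lambda_N/2$. Hence $U_m(tI+T_m)^{-1}\ve_1$ is the exact conjugate gradient iterate for $(tI+\widetilde A)\vx=\vu_1$.

As in \cite{AL}, use a residual polynomial with $r$ roots at the largest eigenvalues of $tI+\widetilde A$ and a Chebyshev factor for the remaining ones, whose ratio is at most $\kappa_r$. This bounds the Euclidean error of the iterate by
\[
\frac2{t+\lambda_N/2}\left(\frac{\sqrt{\kappa_r}-1}{\sqrt{\kappa_r}+1}\right)^{m-r}.
\]
Replacing $\widetilde A,\vu_1,U_m$ by $A,\vb,V_m$ adds at most $C\delta\lambda_N^{-1}(t+\lambda_N/2)^{-1}$. Integration with respect to $\mu$ gives the claim.
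\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied how much a Krylov method must remember if it spends one product per basis vector and is to deliver a well-conditioned, backward stable basis. In the regime \eqref{eq:regime}, where $\delta$ is below $N^{-1/2}$ and $\sqrt u$, it must remember a constant fraction of the bits of the basis, even for symmetric matrices. When $\delta$ exceeds $N^{-1/2}$ by a polynomial factor in $m\log N$, a constant number of vectors and a random seed suffice for every symmetric matrix.

Several restrictions remain. The lower bound uses worst-case errors, and it says nothing about $\delta\ge\sqrt u$, that is, about methods that give up at least half of the digits of their products. It would be interesting to know whether the threshold persists when the products are far more accurate.

The factor $\ell^{20}$ in Theorem~\ref{thm:upper} has not been optimized. As proved, the theorem applies only when $N$ is extremely large compared with $m$. We report no experiments and make no claim about practical performance. We also do not know whether $O(N)$ operations per step suffice between $N^{-1/2}$ and $N^{-1/4}$.

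Finally, Theorem~\ref{thm:lower} applies in particular to methods designed for general matrices, whereas Algorithm~\ref{alg} relies on symmetry. Whether nonsymmetric matrices admit any low-memory regime in one pass is left open.

\end{document}
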